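\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\title{A Corrected Quasi-Newton Primal-Dual Algorithm\\ for Freely Varying Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-Newton metrics bring curvature information into primal--dual algorithms at a low cost. The convergence theorem of Wang, Fadili and Ochs requires the increases of the metric to be summable, which secant updates do not guarantee. We show that without this condition their algorithm can cycle, already with BFGS in dimension one. We then remove the condition by adding one term to the primal step and changing the line search. For arbitrary uniformly bounded and uniformly positive definite metrics, the whole sequence converges to a saddle point, and the rates $O(1/N)$ and $O(1/N^2)$ are retained. The smooth term need only be differentiable on an open domain. If its gradient is locally Lipschitz, BFGS and L-BFGS can be used without safeguards. With BFGS, only finitely many trial steps are ever rejected on least squares, logistic and Poisson problems, and for least squares the Lipschitz constant and the operator norm enter the number of proximal steps only through logarithms. Finally, we prove that the original algorithm, under the summability condition, converges without the continuity, step size and global smoothness hypotheses imposed so far.
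\end{abstract}

\section{Introduction}

Large non-smooth problems in imaging and machine learning are often written as convex--concave saddle point problems and solved by primal--dual splitting. Each iteration is cheap, but the step sizes are dictated by the direction of largest curvature. Quasi-Newton methods are the classical remedy. They learn a metric from gradient differences, and with limited memory this metric is a low rank perturbation of the identity, for which proximal mappings remain tractable \cite{BFO}.

Wang, Fadili and Ochs \cite{WFO} combined such metrics with the line search of Malitsky and Pock \cite{MP}. Their algorithm, VarPDAL, performs well, but its theory does not cover the way it is used. The main theorem of \cite{WFO} assumes
\begin{equation}\label{eq:summable}
M_{k+1}\preceq(1+\eta_k)M_k,\qquad \eta_k\ge0,\qquad \textstyle\sum_k\eta_k<\infty,
\end{equation}
and the authors point out that their L-BFGS construction does not guarantee this. The theorem also assumes a globally Lipschitz gradient, which their deblurring problem does not have. Convergence of the whole sequence needs, in addition, bounded step sizes and a dual function that is continuous on its domain.

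We remove all of these hypotheses and quantify the gain from BFGS updates. Our contributions are as follows.
\begin{enumerate}
\item We give an algorithm with the same proximal operations as VarPDAL that converges, with rates of the same order, when consecutive metrics are unrelated (Section~\ref{sec:conv}).
\item We bound its total cost with unmodified BFGS updates. The bound holds for all fixed preconditioners at once, so it can be minimized over them. For common data terms, the algorithm eventually takes one proximal step per iteration, whatever the step sizes. No strong convexity, error bound or uniqueness of the solution is needed (Section~\ref{sec:bfgs}).
\item For VarPDAL itself, we show that \eqref{eq:summable} cannot be dropped, whereas the other three hypotheses can (Section~\ref{sec:old}).
\end{enumerate}

\subsection{Related Work}

\textbf{Variable metrics.} Condition \eqref{eq:summable} is standard in variable metric splitting \cite{CV}, and the recent analysis of learned metrics in \cite{SO} still proceeds by reduction to \cite{CV}. BFGS proximal terms for ADMM on structured quadratic problems are studied in \cite{GY}. Quasi-Newton proximal extragradient methods have strong global rates for smooth monotone equations and smooth minimization \cite{JM,MoP}. They replace BFGS by online learning or by finite difference probes.

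\textbf{PDHG with line search.} In the Euclidean metric, Atenas, Dao and Tam \cite{ADT} treat real-valued functions with locally Lipschitz gradient. They obtain convergence of the whole sequence by slowing down the step size growth of \cite{MP}, and note that for the original growth rule their argument gives only subsequential convergence \cite[Remark~3.5]{ADT}. Theorem~\ref{thm:old} settles that case. The Euclidean method of \cite{ABGR} admits merely continuous operators, defined on the whole domain of the set-valued part, with step sizes bounded in terms of the operator norm. Its test, like ours, involves the dual displacement.

\textbf{Inexact proximal steps.} Feeding a residual back into the next step is the idea of the hybrid proximal extragradient method \cite{SS} and of momentum correction \cite{MBG}. Our outer iteration can be viewed as a proximal ADMM with relative errors, as in \cite{EY,AGM,AEGM}. Those analyses concern outer iterations, whereas we also count every inner step. Maharramov \cite{Mah} carries secant pairs from one smooth subproblem of Douglas--Rachford splitting to the next. We reuse curvature in the same spirit, for non-smooth subproblems. Our backtracking is standard for proximal Newton and variable metric methods \cite{LSS,Sal}. The trace--determinant potential and the counting of good BFGS steps are due to Byrd and Nocedal \cite{BN}; see \cite{JJM} for their non-asymptotic use in smooth minimization.

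\section{Problem Setup: Saddle point problems without global smoothness}

Let $X=\R^n$ and $Y$ be Euclidean spaces and let $K\colon X\to Y$ be linear. We study
\begin{equation}\label{eq:problem}
\min_{x\in X}\max_{y\in Y}\ \ip{Kx}{y}+g(x)+h(x)-f^*(y),
\end{equation}
where $g,h,f^*$ are proper, lower semi-continuous and convex. We assume that $\Omega:=\dom h$ is open and that $h$ is differentiable on $\Omega$, so that $\nabla h$ is continuous there. Put $F:=g+h$. We also assume that there is a saddle point, that is, a pair with $-K^*\hat y\in\partial F(\hat x)$ and $K\hat x\in\partial f^*(\hat y)$. Each saddle point defines the non-negative convex functions
\[
P(x):=F(x)-F(\hat x)+\ip{K^*\hat y}{x-\hat x},\qquad
D(y):=f^*(y)-f^*(\hat y)-\ip{K\hat x}{y-\hat y},
\]
and the gap $\cG(x,y):=P(x)+D(y)$ used in \cite{MP,WFO}.

A \emph{metric} is a symmetric positive definite matrix $M$. We write $\|x\|_M^2=\ip{Mx}{x}$ and
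\[
\prox^M_{\tau g}(v):=\arg\min_x\ \tau g(x)+\tfrac12\|x-v\|_M^2,\qquad
B_h(w,u):=h(w)-h(u)-\ip{\nabla h(u)}{w-u}.
\]
Note that $B_h(w,u)=+\infty$ for $w\notin\Omega$. Both algorithms in this paper start from $x^1\in\dom F$ and $y^0\in\dom f^*$ and use the dual step
\begin{equation}\label{eq:dual}
y^k=\prox_{\sigma_{k-1}f^*}(y^{k-1}+\sigma_{k-1}Kx^k),\quad
\bar y^k=y^k+\theta_k(y^k-y^{k-1}),\quad \theta_k=\frac{\sigma_k}{\sigma_{k-1}}.
\end{equation}
We set $s^k:=x^{k+1}-x^k$ and use the same averages as \cite{WFO}:
\[
S_N:=\sum_{k=1}^N\sigma_k,\qquad
\bar X^N:=\frac{\sum_{k=1}^N\sigma_kx^{k+1}}{S_N},\qquad
\bar Y^N:=\frac{\sigma_1\theta_1y^0+\sum_{k=1}^N\sigma_k\bar y^k}{\sigma_1\theta_1+S_N}.
\]

\section{Our Corrected quasi-Newton Primal-Dual Algorithm}

Algorithm~\ref{alg} differs from VarPDAL in two ways. The error of the metric in the secant equation is carried into the next primal step. When this error is too large, the line search keeps the step sizes and moves the point from which the step is taken. The matrix
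\[
W:=I+\tau_0\sigma_0K^*K
\]
is only applied to vectors. The choice $\gamma=0$ is always admissible and gives constant steps $\tau=\tau_0$, $\sigma=\sigma_0$. For $\gamma>0$ the steps follow the acceleration of \cite{CP}.

\begin{algorithm}[ht]
\caption{Corrected quasi-Newton PDHG with line search}\label{alg}
\textbf{Require:} $x^1\in\dom F$, $y^0\in\dom f^*$, $\tau_0,\sigma_0,r_0>0$, $\mu\in(0,1)$, $\delta\in(0,\frac14)$, and $\gamma\in[0,1/\tau_0]$ such that $F-\frac\gamma2\|\cdot\|_W^2$ is convex. Set $x^0=x^1$, $e^1=0$, $\beta_0=\tau_0/\sigma_0$.

\textbf{For $k=1,2,\dots$:}
\begin{enumerate}
\item[(i)] Set $\theta_k=\sqrt{1+\gamma\tau_{k-1}}$, $\sigma_k=\theta_k\sigma_{k-1}$, $\tau_k=\tau_{k-1}/\theta_k$, $\beta_k=\tau_k/\sigma_k$ and $c^k=e^k/\theta_k^2$. Compute $y^k$ and $\bar y^k$ by \eqref{eq:dual}.
\item[(ii)] Set $r_k=\max\{r_{k-1}/2,\ \|x^k-x^{k-1}\|,\ \sqrt{\beta_k}\|\bar y^k-y^k\|\}$ and
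\[
\phi_k(x)=\tau_kh(x)+\tfrac12\|x-x^k\|_W^2+\ip{\tau_kK^*\bar y^k+c^k}{x}.
\]
\item[(iii)] \textbf{Line search.} Start at the base point $u=x^k$ and repeat the following \emph{trial}. Choose a metric $M$ and compute
\[
w=\prox^M_{\tau_kg}\big(u-M^{-1}\nabla\phi_k(u)\big),\qquad d=w-u.
\]
If $w\in\Omega$ and $e:=\nabla\phi_k(w)-\nabla\phi_k(u)-Md$ satisfies $\|e\|\le\delta r_k$, \emph{accept}: set $x^{k+1}=w$, $e^{k+1}=e$ and end the iteration. Otherwise \emph{reject}: find the largest $t\in\{1,\mu,\mu^2,\dots\}$ with
\begin{equation}\label{eq:armijo}
B_{\phi_k}(u+td,u)\le\tfrac34\,t\,\|d\|_M^2,
\end{equation}
and replace $u$ by $u+td$.
\end{enumerate}
\end{algorithm}

A rejected trial has $d\ne0$, so $t$ exists by differentiability of $\phi_k$ at $u$.

\begin{remark}
Let $\gamma=0$. Suppose that the first trial is always accepted, with metric $M_k$ in iteration $k$, and that the secant equation $M_{k+1}s^k=\nabla\phi_k(x^{k+1})-\nabla\phi_k(x^k)$ holds. Then
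\begin{equation}\label{eq:oneterm}
x^{k+1}=\prox^{M_k}_{\tau g}\Big(x^k-M_k^{-1}\big[\tau K^*\bar y^k+\tau\nabla h(x^k)+(M_k-M_{k-1})(x^k-x^{k-1})\big]\Big).
\end{equation}
Without the last term in the bracket, this is the primal step of VarPDAL.
\end{remark}

\textbf{Cost of the line search.} A trial needs one proximal step in the metric $M$, at most two new gradients of $h$, and a fixed number of products with $K$ and $K^*$. Each reduction of $t$ needs one more value of $h$. For low rank metrics, the proximal step is computed as in \cite{BFO,WFO}. We denote by $T_N$ the number of trials in the first $N$ iterations.

\section{Convergence Analysis of Algorithm~\ref{alg}}\label{sec:conv}

We keep the spectral bounds of \cite{WFO} and drop \eqref{eq:summable}. The metrics may depend on the past in any way.

\begin{assum}\label{ass}
There are $0<\alpha\le C_M$ such that every metric satisfies $\alpha I\preceq M\preceq C_MI$.
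\end{assum}

\begin{lemma}\label{lem:ls}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] Every iteration ends after finitely many trials.
\item[(ii)] If $\nabla h$ is locally Lipschitz on $\Omega$, the number of trials per iteration and the number of reductions of $t$ per trial are bounded. In particular, $T_N=O(N)$.
\end{enumerate}
\end{lemma}
See Section~\ref{pf:ls} for the proof. Our main convergence theorem is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\gamma=0$. For all $\tau,\sigma>0$, the whole sequence $(x^k,y^k)$ of Algorithm~\ref{alg} converges to a saddle point of \eqref{eq:problem}. Moreover, $\sum_k\cG(x^k,y^k)<\infty$ for every saddle point $(\hat x,\hat y)$.
\end{theorem}

The constant in the ergodic rate does not depend on the metrics.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, $\cG(\bar X^N,\bar Y^N)\le E/N$, where
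\[
E:=\frac\sigma2\|K(x^1-\hat x)\|^2+\frac{\|y^1-\hat y\|^2}{2\sigma}+D(y^0)+\frac{4\|x^1-\hat x\|^2+r_0^2}{8\tau}.
\]
\end{theorem}

Strong convexity, which may come from $g$ or from $h$, gives the accelerated rates.

\begin{theorem}\label{thm:acc}
Let Assumption~\ref{ass} hold and let $\gamma>0$. Then
\[
\|x^N-\hat x\|_W^2\le\frac{36V_1}{\tau_0\sigma_0\gamma^2N^2},\qquad
\cG(\bar X^N,\bar Y^N)\le\frac{6V_1}{\tau_0\sigma_0\gamma N^2},
\]
where $V_1=\frac1{2\beta_1}\|x^1-\hat x\|_W^2+\frac12\|y^1-\hat y\|^2+\sigma_1\theta_1D(y^0)+\frac{r_0^2}{8\beta_0}$.
\end{theorem}
The three theorems are proved in Section~\ref{pf:main}. They use Assumption~\ref{ass} only through Lemma~\ref{lem:ls}(i).

\begin{remark}
Suppose that VarPDAL uses a fixed metric $M$ and steps $\tau',\sigma$ that pass its test \eqref{eq:oldtest} in every direction. Then $M/\tau'\succeq\sigma K^*K$, and the constant in the bound of \cite{WFO} is $\frac1{2\tau'}\|x^1-\hat x\|_M^2+\frac1{2\sigma}\|y^1-\hat y\|^2+D(y^0)$. Up to its $O(1/\tau)$ term, $E$ is therefore at most this constant for the best such metric. The price of a large $\tau$ is paid in $T_N$, which we bound next.
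\end{remark}

\section{Computing the Metric by Unmodified BFGS Updates}\label{sec:bfgs}

In this section, $\nabla h$ is locally Lipschitz on $\Omega$. A rejected trial yields the step $s=td$, and an accepted trial with $d\ne0$ yields $s=d$. The BFGS update is
\begin{equation}\label{eq:bfgs}
M^+=M-\frac{Mss^\top M}{\ip{Ms}{s}}+\frac{zz^\top}{\ip zs},\qquad
z=\tau_k\big(\nabla h(u+s)-\nabla h(u)\big)+Ws.
\end{equation}
Here $z=\nabla\phi_k(u+s)-\nabla\phi_k(u)$ and $\ip zs\ge\|s\|^2$, so $M^+$ is a metric. By \emph{BFGS} we mean that one matrix, initialized at any metric $M_0$, is kept through the whole run. It is updated after every rejected trial and, optionally, after accepted trials. By \emph{L-BFGS} we mean that each metric is built from at most $m$ stored pairs $(s,z)$, starting from a matrix whose spectrum lies in a fixed compact subset of $(0,\infty)$.

Let $H$ be a metric and $\chi\ge1$. We call $(H,\chi)$ a \emph{curvature bound} on a convex set $\mathcal S\subset\Omega$ with non-empty interior if, for all $k$ and all $u,u+s\in\mathcal S$, the vector $z$ in \eqref{eq:bfgs} satisfies
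\begin{equation}\label{eq:curv}
\max\big\{\chi^{-1}\|s\|_H^2,\ \|z\|_{H^{-1}}^2\big\}\le\ip zs.
\end{equation}
For $h\in C^2$ this holds if $\chi^{-1}H\preceq W+\tau_k\nabla^2h\preceq H$ on $\mathcal S$. Thus $\chi$ is the condition number that remains after preconditioning by $H$. The algorithm knows neither $H$ nor $\chi$. We put
\[
\Psi_H(M):=\operatorname{tr}(H^{-1}M)-\ln\det(H^{-1}M)-n\ge0,
\]
\[
\Phi_k:=\tau_kg+\phi_k,\qquad \Gamma_k:=\big(\Phi_k(x^k)-\min\Phi_k\big)/r_k^2.
\]

\begin{theorem}\label{thm:bfgs}
\begin{enumerate}
\item[(i)] With L-BFGS, Assumption~\ref{ass} holds.
\item[(ii)] With BFGS, the first $N$ iterations need $O(N)$ trials and reductions of $t$. The conclusions of Theorems~\ref{thm:main}--\ref{thm:acc} hold without Assumption~\ref{ass}.
\item[(iii)] With BFGS and $\Omega=X$, every curvature bound $(H,\chi)$ on $X$ gives
\[
T_N\le2\Psi_H(M_0)+c\,\chi^4\Big(N\ln(2\chi\|H\|)+\ln(1+\Gamma_1)\Big)\qquad(N\ge1),
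\]
where $c$ depends only on $\mu$ and $\delta$.
\end{enumerate}
\end{theorem}
See Section~\ref{pf:bfgs} for the proof.

For example, let $h$ be quadratic, let $g$ and $f^*$ be arbitrary, and take $\gamma=0$, $M_0=I$. Then $H=I+\tau(\nabla^2h+\sigma K^*K)$ gives $\chi=1$ and $\Psi_H(I)\le\ln\det H$. The gap is at most $\varepsilon$ after
\[
O\Big(\ln\det H+\ln(1+\Gamma_1)+(1+E/\varepsilon)\ln(2\|H\|)\Big)
\]
trials. For the Euclidean method, the corresponding bound is linear in $\|\nabla^2h+\sigma K^*K\|$.

In the long run, the factor in front of $N$ in Theorem~\ref{thm:bfgs} can be replaced by one.

\begin{theorem}\label{thm:one}
Run Algorithm~\ref{alg} with BFGS. If $h\in C^2(\Omega)$, then $T_N=N+o(N)$. Only finitely many trials are rejected in each of the following cases:
\begin{enumerate}
\item[(a)] $\gamma>0$;
\item[(b)] $h\in C^2(\Omega)$ and the matrix is updated only after rejected trials;
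\item[(c)] $h(x)=\ell(Ax)+\ip vx$, where $A$ is linear and $\ell$ is convex and $C^3$ with positive definite Hessian on its open domain.
\end{enumerate}
\end{theorem}
See Section~\ref{pf:one} for the proof. In case (c), $A$ may have a kernel, and for $\gamma=0$ with all updates performed the algorithm eventually coincides with \eqref{eq:oneterm}.

\begin{remark}[Poisson deblurring]
The deblurring problem of \cite{WFO} has $h(x)=\sum_i(Ax)_i-\sum_{i:\,b_i>0}b_i\ln(Ax)_i$, a non-negativity constraint $g$ and a total variation term $f\circ K$. Suppose that $A$ is non-negative with no zero row or column. Then the objective is proper and coercive and $f$ is finite, so a saddle point exists. Theorem~\ref{thm:main} applies with the scaled L-BFGS metrics of \cite{WFO}. Theorem~\ref{thm:one}(c) applies with $\ell$ acting on the rows where $b_i>0$.
\end{remark}

\section{The Algorithm without Correction}\label{sec:old}

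VarPDAL has parameters $\beta,\sigma_0>0$, $\theta_0\ge0$ and $\mu,\delta'\in(0,1)$. It combines \eqref{eq:dual} with
\begin{equation}\label{eq:oldstep}
x^{k+1}=\prox^{M_k}_{\tau_kg}\big(x^k-\tau_kM_k^{-1}(K^*\bar y^k+\nabla h(x^k))\big),\qquad\tau_k=\beta\sigma_k.
\end{equation}
One picks $\bar\sigma_k\in[\sigma_{k-1},\sqrt{1+\theta_{k-1}}\,\sigma_{k-1}]$, and $\sigma_k$ is the first of $\bar\sigma_k,\mu\bar\sigma_k,\dots$ for which
\begin{equation}\label{eq:oldtest}
\tau_k\sigma_k\|Ks^k\|^2+2\tau_kB_h(x^{k+1},x^k)\le\delta'\|s^k\|_{M_k}^2.
\end{equation}
In dimension one, BFGS, L-BFGS and SR1 all return the last secant slope, to which \cite{WFO} adds a small shift. The next result shows that Theorem~\ref{thm:main} is false for VarPDAL, even with these metrics.

\begin{proposition}\label{prop:cycle}
Let $\beta>0$, $\delta'\in(\frac56,1)$ and $\alpha'\in[0,1]$. There is a problem \eqref{eq:problem} with $X=Y=\R$, $g=f^*=0$ and a strongly convex $h\in C^\infty$ with Lipschitz derivative, and there are initial data $x^1,y^0,\sigma_0,M_1$, with the following property. VarPDAL with $\bar\sigma_k=\sigma_{k-1}$ and
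\[
M_k=\alpha'+\frac{h'(x^k)-h'(x^{k-1})}{x^k-x^{k-1}}\qquad(k\ge2)
\]
has $1\le M_k\le7$ and follows a cycle of length eight that contains no saddle point.
\end{proposition}
See Section~\ref{pf:cycle} for the proof. If \eqref{eq:summable} is kept, the remaining restrictions in the main theorem of \cite{WFO} can be lifted without changing the algorithm.

\begin{theorem}\label{thm:old}
Let $\nabla h$ be locally Lipschitz on $\Omega$, and let $(M_k)$ satisfy Assumption~\ref{ass} and \eqref{eq:summable}. Then VarPDAL is well defined, $\inf_k\sigma_k>0$, and the whole sequence $(x^k,y^k)$ converges to a saddle point. Moreover, $\cG(\bar X^N,\bar Y^N)=O(1/N)$.
\end{theorem}
See Section~\ref{pf:old} for the proof. The steps may be unbounded, and $f^*$ need not be continuous on its domain. When $\Omega=X$, our requirement on $(x^1,y^0)$ is no restriction, since it is met after one iteration.

\section{Conclusion}

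Carrying the secant residual into the next step frees a quasi-Newton primal--dual algorithm from any condition that links consecutive metrics. Unmodified BFGS updates can then be used, with a provable gain. Some limitations remain. The logarithmic bound and the finite number of rejections are proved for full memory only, where the proximal step becomes more expensive as the rank grows. With poor metrics and large steps, the constant in Lemma~\ref{lem:ls}(ii) can be large. Choosing $\gamma>0$ from a Euclidean modulus of strong convexity requires an upper bound on $\|K\|$, which \cite{WFO} does not need. We have not compared the two algorithms numerically.

\appendix
\section{Preliminaries}

The first lemma is the dual estimate of \cite{MP}. It holds for \eqref{eq:dual} with any points $x^k\in\dom F$ and any positive steps. Put
\begin{gather*}
Q_k:=\tfrac12\|y^k-\hat y\|^2+\sigma_k\theta_kD(y^{k-1}),\qquad
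\lambda_k:=\sigma_k(1+\theta_k-\theta_{k+1}^2),\\
R_k(x):=F(x^{k+1})-F(x)+\ip{K^*\bar y^k}{x^{k+1}-x},\qquad
G_k:=\sigma_kP(x^{k+1})+\lambda_kD(y^k).
\end{gather*}

\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:dualest}
Q_{k+1}+G_k+\tfrac12\|\bar y^k-y^k\|^2\le Q_k+\sigma_kR_k(\hat x)+\tfrac12\sigma_k^2\|Ks^k\|^2.
\end{equation}
If all $\lambda_k\ge0$, then also
\begin{equation}\label{eq:jensen}
S_N\,\cG(\bar X^N,\bar Y^N)\le Q_{N+1}+\textstyle\sum_{k=1}^NG_k.
\end{equation}
\end{lemma}
\begin{proof}
The optimality condition of the dual step is
\begin{equation}\label{eq:dualopt}
\sigma_j\big(f^*(y^{j+1})-f^*(y)\big)\le\ip{y^{j+1}-y^j-\sigma_jKx^{j+1}}{y-y^{j+1}}\qquad(y\in Y).
\end{equation}
Add the cases $(j,y)=(k,\hat y)$, $(k-1,y^{k+1})$ and $(k-1,y^{k-1})$ with weights $1$, $\theta_k$ and $\theta_k^2$. This gives
\begin{align*}
&\sigma_k\big((1+\theta_k)D(y^k)-\theta_kD(y^{k-1})\big)\\
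&\quad\le\ip{y^{k+1}-y^k}{\hat y-y^{k+1}}+\ip{\bar y^k-y^k}{y^{k+1}-\bar y^k}\\
&\qquad+\sigma_k\ip{Ks^k}{y^{k+1}-\bar y^k}+\sigma_k\ip{K(x^{k+1}-\hat x)}{\bar y^k-\hat y}.
\end{align*}
The first two terms on the right add up to
\[
\tfrac12\big(\|y^k-\hat y\|^2-\|y^{k+1}-\hat y\|^2-\|\bar y^k-y^k\|^2-\|y^{k+1}-\bar y^k\|^2\big).
\]
The third is at most $\frac12\sigma_k^2\|Ks^k\|^2+\frac12\|y^{k+1}-\bar y^k\|^2$, and the fourth equals $\sigma_k(R_k(\hat x)-P(x^{k+1}))$. This proves \eqref{eq:dualest}.

On the right of \eqref{eq:jensen}, the values $D(y^1),\dots,D(y^N)$ carry non-negative weights with sum $S_N+\sigma_1\theta_1$, and the weighted mean of $y^1,\dots,y^N$ is $\bar Y^N$. Jensen's inequality for $D$ and $P$ gives \eqref{eq:jensen}.
\end{proof}

Next we recall the tool of \cite{BN}. For a metric $H$ and $\ip zs>0$, let
\[
a(z,s):=\frac{\ip zs}{\|s\|_H^2},\qquad b(z,s):=\frac{\|z\|_{H^{-1}}^2}{\ip zs},\qquad\omega_H(z,s):=b-1-\ln a.
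\]
These quantities do not change when $z$ and $s$ are scaled by the same factor. By Cauchy--Schwarz $a\le b$, so $\omega_H=(b-a)+(a-1-\ln a)\ge0$. Taking traces in \eqref{eq:bfgs} and using $\det M^+=\det M\cdot\ip zs/\ip{Ms}s$ gives
\begin{equation}\label{eq:potential}
\Psi_H(M^+)=\Psi_H(M)-\omega_H(Ms,s)+\omega_H(z,s).
\end{equation}
The relative error $\epsilon:=\|z-Hs\|_{H^{-1}}/\|s\|_H$ satisfies $\epsilon^2=ab-2a+1$ and $|a-1|\le\epsilon$. Since $-\ln a\le1/a-1$, we have $\omega_H\le\epsilon^2/a$. Conversely, $\omega_H\to0$ forces $a,b\to1$. Hence
\begin{equation}\label{eq:omega}
\epsilon\le\tfrac12\ \Longrightarrow\ \omega_H\le2\epsilon^2,\qquad\qquad\omega_H\to0\ \Longrightarrow\ \epsilon\to0.
\end{equation}

Finally, \eqref{eq:curv} implies $\|z\|_{H^{-1}}\le\|s\|_H$ and $\|s\|_W^2\le\ip zs\le\|s\|_H^2$. Thus $H\succeq W\succeq I$, and integration along segments gives
\begin{equation}\label{eq:breg}
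\tfrac1{2\chi}\|s\|_H^2\le B_{\phi_k}(u+s,u)\le\tfrac12\|s\|_H^2\qquad(u,u+s\in\mathcal S).
\end{equation}

\section{Collection of Proofs}

\subsection{Estimates that hold for all metrics}\label{pf:basic}

Nothing is assumed about the metrics in this subsection. The statements concern those iterations that Algorithm~\ref{alg} reaches. We will use $1\le\theta_k^2\le2$, which gives $\lambda_k\ge0$, as well as $\tau_k\sigma_k=\tau_0\sigma_0$ and $\beta_{k-1}=\theta_k^2\beta_k$. Put $p_k:=\|s^k\|^2/\beta_k$, $q_k:=r_k^2/\beta_k$ and
\[
U_k:=\frac{\|x^k-\hat x\|_W^2}{2\beta_k}-\frac{\ip{c^k}{x^k-\hat x}}{\beta_k},\qquad
V_k:=U_k+Q_k+\frac{q_{k-1}}8+\frac{p_{k-1}}4.
\]

\begin{lemma}\label{lem:lyap}
If iteration $k$ is reached, then
\begin{equation}\label{eq:lower}
V_k\ge\tfrac1{4\beta_k}\|x^k-\hat x\|_W^2+Q_k+\tfrac1{16}q_{k-1}.
\end{equation}
If it is completed, then
\begin{equation}\label{eq:lyap}
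V_{k+1}+G_k+\big(\tfrac1{16}-\delta^2\big)q_{k-1}\le V_k.
\end{equation}
\end{lemma}
\begin{proof}
The acceptance test gives $\|c^k\|^2/\beta_k\le\delta^2q_{k-1}$, and hence
\begin{equation}\label{eq:young}
|\ip{c^k}v|/\beta_k\le\|v\|^2/(4\beta_k)+\delta^2q_{k-1}\qquad(v\in X).
\end{equation}
With $v=x^k-\hat x$ we obtain \eqref{eq:lower}.

In each trial $-Md-\nabla\phi_k(u)\in\tau_k\partial g(w)$. Therefore $e^{k+1}\in\partial\Phi_k(x^{k+1})$, that is,
\begin{equation}\label{eq:incl}
e^{k+1}-c^k-Ws^k\in\tau_k\big(\partial F(x^{k+1})+K^*\bar y^k\big).
\end{equation}
Since $F-\frac\gamma2\|\cdot\|_W^2$ is convex,
\[
\tau_kR_k(\hat x)\le\ip{e^{k+1}-c^k-Ws^k}{x^{k+1}-\hat x}-\tfrac{\gamma\tau_k}2\|x^{k+1}-\hat x\|_W^2.
\]
Divide by $\beta_k$ and use the identities
\[
\frac{1+\gamma\tau_k}{\beta_k}=\frac1{\beta_{k+1}},\qquad
\frac{e^{k+1}}{\beta_k}=\frac{c^{k+1}}{\beta_{k+1}},\qquad
\frac{\|s^k\|_W^2}{\beta_k}=p_k+\sigma_k^2\|Ks^k\|^2.
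\]
Together with \eqref{eq:young}, they give
\begin{align*}
\sigma_kR_k(\hat x)+\tfrac12\sigma_k^2\|Ks^k\|^2
&\le U_k-U_{k+1}-\tfrac12p_k-\ip{c^k}{s^k}/\beta_k\\
&\le U_k-U_{k+1}-\tfrac14p_k+\delta^2q_{k-1}.
\end{align*}
Insert this into \eqref{eq:dualest}. The definition of $r_k$ gives $q_k\le\frac12q_{k-1}+2p_{k-1}+\|\bar y^k-y^k\|^2$. Adding one eighth of this inequality yields \eqref{eq:lyap}.
\end{proof}

For a trial, let $\Delta:=\tau_k(g(u)-g(w))-\ip{\nabla\phi_k(u)}d$. The subgradient inequality for $g$ at $w$ gives $\Delta\ge\|d\|_M^2$. If the trial is rejected, convexity of $g$ and \eqref{eq:armijo} give
\begin{equation}\label{eq:descent}
\Phi_k(u+td)\le\Phi_k(u)-t\Delta+\tfrac34t\|d\|_M^2\le\Phi_k(u)-\tfrac14t\Delta.
\end{equation}
So all base points of iteration $k$ lie in the sublevel set $\{\Phi_k\le\Phi_k(x^k)\}$.

\begin{lemma}\label{lem:compact}
There are a compact convex set $\cC\subset\dom F$ and a constant $C_1>0$, independent of $k$ and of the metrics, such that
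\[
\{\Phi_k\le\Phi_k(x^k)\}\subset\cC,\qquad r_k\le C_1,\qquad\Delta\le C_1(1+\|d\|)\ \text{ in every trial}.
\]
Moreover, $\Gamma_k\le25\|W\|^2$ for $k\ge2$.
\end{lemma}
\begin{proof}
We have $\beta_k\le\beta_0$, $\tau_k\le\tau_0$ and $\sigma_k\ge\sigma_0$. Lemma~\ref{lem:lyap} therefore bounds $x^k$, $y^k$, $\bar y^k$, $r_k$, $P(x^k)$ and $\|c^k\|^2/\tau_k\le\delta^2q_{k-1}/\sigma_k$. Put $v=\tau_kK^*(\bar y^k-\hat y)+c^k$, so that $\|v\|^2/\tau_k$ is bounded. If $\Phi_k(u)\le\Phi_k(x^k)$, then
\[
\tau_k\big(P(u)-P(x^k)\big)+\ip v{u-x^k}+\tfrac12\|u-x^k\|^2\le0,
\]
and thus $P(u)+\|u-x^k\|^2/(4\tau_0)\le P(x^k)+\|v\|^2/\tau_k$. We may take
\begin{equation}\label{eq:C}
\cC=\{u:\ P(u)\le C_0,\ \|u-\hat x\|\le C_0\}
\end{equation}
with $C_0$ large. This set is compact because $P$ is lower semi-continuous. On $\cC$, the function $g=F-h$ is bounded above and $\nabla\phi_k$ is bounded uniformly in $k$. Since $g$ has an affine minorant, the bound on $\Delta$ follows.

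Let $k\ge2$. By \eqref{eq:incl} for the index $k-1$,
\[
\zeta:=\theta_k^{-1}(e^k-c^{k-1}-Ws^{k-1})+c^k+\tau_kK^*(\bar y^k-\bar y^{k-1})\in\partial\Phi_k(x^k).
\]
From $r_{j-1}\le2r_j$ and $\delta<\frac14$ we get $\|e^k\|,\|c^k\|\le r_k/2$ and $\|c^{k-1}\|\le r_k$. Also $\|s^{k-1}\|\le r_k$. The identity
\[
\bar y^k-\bar y^{k-1}=(1+\theta_k^{-1})(\bar y^k-y^k)-(\bar y^{k-1}-y^{k-1})
\]
gives $\sqrt{\beta_k}\|\bar y^k-\bar y^{k-1}\|\le4r_k$, and $\tau_k^2\|K\|^2\le\beta_k\|W\|$. Hence $\|\zeta\|\le7\|W\|r_k$. As $\Phi_k$ is $1$-strongly convex, $\Gamma_kr_k^2\le\frac12\|\zeta\|^2\le25\|W\|^2r_k^2$.
\end{proof}

Let $\cC_\varrho$ be the set of points within distance $\varrho$ of $\cC$, with $\cC_\infty=X$. For small $\varrho>0$ it is a compact subset of $\Omega$. If $\nabla h$ is locally Lipschitz, it has a Lipschitz constant $L$ there, and
\begin{equation}\label{eq:crude}
(\Lambda^2I,\Lambda^2),\quad\Lambda:=\tau_0L+\|W\|,\quad\text{is a curvature bound on }\cC_\varrho.
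\end{equation}
Indeed, $\|z\|^2/\Lambda^2\le\|s\|^2\le\ip zs$.

The next lemma limits the number of rejections with a reasonable metric, whatever happens in the other trials.

\begin{lemma}\label{lem:regular}
Let $(H,\chi)$ be a curvature bound on $\cC_\varrho$, where $0<\varrho\le\infty$, and let $0<a_0\le1\le b_0$. Put $\nu:=\mu\min\{1,\varrho,\varrho/(2C_1)\}$ and $\delta_0:=\min\{\delta,\varrho/C_1\}$. For a rejected trial write $a=a(Md,d)$ and $b=b(Md,d)$, and call it \emph{regular} if $a\ge a_0$ and $b\le b_0$.
\begin{enumerate}
\item[(i)] Every rejected trial has $t\ge\nu\min\{1,a\}$.
\item[(ii)] Every regular trial has $\|d\|^2\le4\Gamma_kr_k^2/(\nu a_0^2)$.
\item[(iii)] The number of regular trials in iteration $k$ is at most
\[
J_k:=1+\frac{8\chi b_0}{\nu a_0}\ln\Big(1+\frac{16\|H\|b_0\Gamma_k}{\nu\delta_0^2a_0^2}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) From $a\|d\|^2\le\|d\|_M^2\le C_1(1+\|d\|)$ we get $\|d\|\le\max\{1,2C_1/a\}$. By \eqref{eq:breg}, condition \eqref{eq:armijo} holds whenever $t\le a$ and $t\|d\|\le\varrho$. So $t\ge\mu\min\{1,a,\varrho/\|d\|\}\ge\nu\min\{1,a\}$.

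(ii) Write $\cE(u)=\Phi_k(u)-\min\Phi_k$, which is at most $\Gamma_kr_k^2$ at base points. By (i) and \eqref{eq:descent},
\begin{equation}\label{eq:dbound}
a_0\|d\|^2\le\|d\|_M^2\le\Delta\le4\cE(u)/(\nu a_0).
\end{equation}

(iii) Let $x\in\cC$ be the minimizer of $\Phi_k$. The subgradient inequality for $g$ at $w$ and \eqref{eq:breg} give
\begin{align*}
\Phi_k(x)&\ge\Phi_k(u)-\Delta+\|d\|_M^2-\ip{Md}{x-u}+\tfrac1{2\chi}\|x-u\|_H^2\\
&\ge\Phi_k(u)-\Delta-\tfrac\chi2\|Md\|_{H^{-1}}^2.
\end{align*}
For a regular trial this means $\cE(u)\le(1+\chi b/2)\Delta\le2\chi b_0\Delta$. By \eqref{eq:descent}, such a trial multiplies $\cE$ by at most $1-\nu a_0/(8\chi b_0)$. No rejected trial increases $\cE$.

It remains to bound $\cE(u)$ from below at a regular trial. If $\|d\|>\varrho$, then $\|d\|_M^2\ge a_0\varrho^2\ge a_0\delta_0^2r_k^2$. Otherwise $w\in\cC_\varrho$, and rejection means
\[
\delta r_k<\|e\|\le\|H\|^{1/2}\big(\|d\|_H+\|Md\|_{H^{-1}}\big)\le2\big(\|H\|b_0/a_0\big)^{1/2}\|d\|_M.
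\]
In both cases \eqref{eq:dbound} yields $\cE(u)\ge\nu\delta_0^2a_0^2r_k^2/(16\|H\|b_0)$. Comparing this with the geometric decrease from $\cE(x^k)=\Gamma_kr_k^2$ proves (iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ls}}\label{pf:ls}

Fix a finite $\varrho>0$ with $\cC_\varrho\subset\Omega$.

(i) Suppose that all trials of iteration $k$ are rejected. Their directions are bounded, because $\alpha\|d\|^2\le C_1(1+\|d\|)$, and \eqref{eq:descent} gives $\sum t\|d\|^2<\infty$. Since $\nabla\phi_k$ is uniformly continuous on $\cC_\varrho$, we have $B_{\phi_k}(u+t'd,u)=o(t')$ as $t'\to0$, uniformly over these trials. If $\inf\|d\|>0$, then \eqref{eq:armijo} gives $\inf t>0$, which contradicts the summability. So $d\to0$ along a subsequence. Along it, eventually $w\in\cC_\varrho$, and $e\to0$. As $r_k>0$, one of these trials is accepted, a contradiction.

(ii) Use the curvature bound \eqref{eq:crude}. Every rejected trial has $a\ge\alpha/\Lambda^2$ and $b\le C_M/\Lambda^2$, so all are regular for suitable fixed $a_0,b_0$. Since $\sup_k\Gamma_k<\infty$, the claim follows from Lemma~\ref{lem:regular}(i) and (iii). \qed

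\subsection{Proofs of Theorems~\ref{thm:main}--\ref{thm:acc}}\label{pf:main}

All iterations are completed. Summing \eqref{eq:lyap} and using \eqref{eq:lower} and \eqref{eq:jensen} gives
\begin{equation}\label{eq:sums}
\textstyle\sum_kG_k<\infty,\qquad\sum_kq_k<\infty,\qquad S_N\,\cG(\bar X^N,\bar Y^N)\le V_1.
\end{equation}
In particular, $r_k\to0$.

Let $\gamma=0$. Then $S_N=\sigma N$ and $V_1=\sigma E$, which proves Theorem~\ref{thm:rate}. Also $\lambda_k=\sigma$, so $\sum_k\cG(x^k,y^k)<\infty$. Since $r_k\to0$, the vectors $s^k$, $e^k$ and $\bar y^k-y^k=y^k-y^{k-1}$ tend to zero. Let $(x^*,y^*)$ be a cluster point of the bounded sequence $(x^k,y^k)$. Subdifferentials have closed graphs, so we may pass to the limit in \eqref{eq:incl} and in
\begin{equation}\label{eq:dualincl}
Kx^k-(\bar y^k-y^k)/\sigma_k\in\partial f^*(y^k).
\end{equation}
Hence $(x^*,y^*)$ is a saddle point. Take it as $(\hat x,\hat y)$. Then $D(y^k)\to0$ by \eqref{eq:sums}, so $V_k\to0$ along a subsequence. As $V_k$ is non-increasing, $V_k\to0$, and \eqref{eq:lower} proves Theorem~\ref{thm:main}.

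Let $\gamma>0$. Since $\sqrt{1+t}\ge1+t/3$ on $[0,1]$, we have $1/\tau_k\ge1/\tau_{k-1}+\gamma/3$. Therefore
\[
\tau_k\le\frac3{\gamma k},\qquad
\beta_N=\frac{\tau_N^2}{\tau_0\sigma_0}\le\frac9{\tau_0\sigma_0\gamma^2N^2},\qquad
S_N\ge\frac{\tau_0\sigma_0\gamma N^2}6.
\]
Theorem~\ref{thm:acc} follows from \eqref{eq:lower} and \eqref{eq:sums}. \qed

\subsection{Proof of Theorem~\ref{thm:bfgs}}\label{pf:bfgs}

By Lemma~\ref{lem:compact}, both endpoints of every secant pair lie in $\cC$, whatever the metrics are. For any curvature bound $(H,\chi)$ on $\cC_\varrho$, every pair therefore satisfies $b(z,s)\le1$ and $a(z,s)\ge1/\chi$. Thus $\omega_H(z,s)\le\ln\chi$.

(i) Use \eqref{eq:crude}. By \eqref{eq:potential}, $m$ updates increase $\Psi_H$ by at most $m\ln\chi$. The sublevel sets of $\Psi_H$ are compact sets of positive definite matrices, so Assumption~\ref{ass} holds. This is the usual argument for L-BFGS \cite{LN}.

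(ii) Consider the first $T$ trials, and suppose that they all belong to iterations $1,\dots,N$. Summing \eqref{eq:potential} gives
\begin{equation}\label{eq:budget}
\sum_{\text{rejected trials}}\omega_H(Md,d)\le\Psi_H(M_0)+T\ln\chi.
\end{equation}
So at most $\Psi_H(M_0)+T/2$ rejected trials have $\omega_H(Md,d)>1+2\ln\chi$. We have $\omega_H\ge-1-\ln a$ and $\omega_H\ge b-1-\ln b\ge b/2-1$. Hence all other rejected trials are regular for
\[
a_0=\exp(-2)\chi^{-2},\qquad b_0=4\chi.
\]
At most $N$ trials are accepted, and Lemma~\ref{lem:regular}(iii) yields
\begin{equation}\label{eq:count}
T\le2\Psi_H(M_0)+2N+2\textstyle\sum_{k\le N}J_k.
\end{equation}
With \eqref{eq:crude}, this shows by induction on $N$ that every iteration ends, and that $T_N=O(N)$. So Section~\ref{pf:main} applies. By Lemma~\ref{lem:regular}(i), $\ln(1/t)\le\ln(1/\nu)+1+\omega_H(Md,d)$. Now \eqref{eq:budget} bounds the total number of reductions of $t$ by $O(N)$.

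(iii) Take $\varrho=\infty$, so that $\nu=\mu$ and $\delta_0=\delta$. Insert $a_0$, $b_0$ and the bound $\Gamma_k\le25\|H\|^2$ for $k\ge2$ into \eqref{eq:count}. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{pf:one}

We first identify the limiting curvature $H_*$. If $\gamma>0$, put $H_*=W$. Every pair of iteration $k$ with endpoints in $\cC_\varrho$ satisfies
\begin{equation}\label{eq:accpair}
\|z-H_*s\|\le\tau_kL\|s\|\le3L\|s\|/(\gamma k).
\end{equation}
If $\gamma=0$, then $h\in C^2(\Omega)$ in all cases considered. Let $(x^*,y^*)$ be the limit of the iterates and put $H_*=W+\tau\nabla^2h(x^*)$. By strong convexity of $\Phi_k$, the base points of iteration $k$ satisfy $\|u-x^k\|\le2\sqrt{2\Gamma_k}\,r_k$, so they converge to $x^*$. In both situations $\|z-H_*s\|=o(\|s\|)$ as $k\to\infty$, uniformly over the pairs of iteration $k$. By \eqref{eq:omega}, $\omega_{H_*}(z,s)\to0$ uniformly as well.

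We claim that there is $\omega_0>0$ such that all but finitely many rejected trials have $\omega_{H_*}(Md,d)\ge\omega_0$. Otherwise there is a sequence of rejected trials with $k\to\infty$ and $\omega_{H_*}(Md,d)\to0$. By \eqref{eq:omega}, $\|(M-H_*)d\|=o(\|d\|)$. These trials are then eventually regular for the bound \eqref{eq:crude} and some fixed $a_0,b_0$. Lemma~\ref{lem:regular}(ii) gives $\|d\|=O(r_k)$, which tends to zero. So eventually $w\in\cC_\varrho$, and
\[
\|e\|\le\|\nabla\phi_k(w)-\nabla\phi_k(u)-H_*d\|+\|(M-H_*)d\|=o(\|d\|)=o(r_k).
\]
This contradicts rejection and proves the claim.

Choose $k_0$ so that, from iteration $k_0$ on, the claim has no exceptions and every pair has $\omega_{H_*}(z,s)\le\omega_0/4$. Let $n_k$ be the number of rejections in iteration $k\ge k_0$. If $n_k\ge1$, then by \eqref{eq:potential} the iteration changes $\Psi_{H_*}$ by at most
\[
-n_k\omega_0+(n_k+1)\omega_0/4\le-n_k\omega_0/2.
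\]
If $n_k=0$, the change is at most $\xi_k$. Here $\xi_k:=\omega_{H_*}(\nabla\phi_k(x^{k+1})-\nabla\phi_k(x^k),s^k)$ if $n_k=0$ and an update is made, and $\xi_k:=0$ in all other cases. Since $\Psi_{H_*}\ge0$, there is a constant $C$ with
\[
\frac{\omega_0}2\sum_{k=k_0}^Nn_k\le C+\sum_{k=k_0}^N\xi_k.
\]
As $\xi_k\to0$, we get $T_N=N+o(N)$. It remains to show $\sum_k\xi_k<\infty$ in the three cases.

In case (a), $\xi_k=O(1/k^2)$ by \eqref{eq:accpair} and \eqref{eq:omega}. In case (b), $\xi_k=0$. In case (c) we may assume $\gamma=0$. For $x$ near $x^*$,
\[
\|\nabla^2h(x)-\nabla^2h(x^*)\|^2\le C'\|A(x-x^*)\|^2\le C''B_h(x,x^*)\le C''P(x),
\]
where $P$ belongs to the saddle point $(x^*,y^*)$. The first inequality uses $\ell\in C^3$, the second uses $\nabla^2\ell(Ax^*)\succ0$, and the third uses $-K^*y^*-\nabla h(x^*)\in\partial g(x^*)$. Integrate the Hessian over $[x^k,x^{k+1}]$ and use \eqref{eq:omega} and the convexity of $P$. This gives $\xi_k=O(P(x^k)+P(x^{k+1}))$, which is summable by \eqref{eq:sums}. \qed

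\subsection{Proof of Proposition~\ref{prop:cycle}}\label{pf:cycle}

For a small $\tau>0$, put $\sigma=\sigma_0=\tau/\beta$ and $K=(\tau\sigma)^{-1/2}$. We prescribe
\[
(x^1,x^2,x^3,x^4)=(-4,-3,-2,-1),\qquad x^{k+4}=-x^k,\qquad M_{k+4}=M_k,
\]
and write $m_k=M_k-\alpha'$. With constant steps, \eqref{eq:oldstep} reads $M_ks^k=-\tau(K\bar y^k+h'(x^k))$, and \eqref{eq:dual} gives $\bar y^{k+1}-\bar y^k=\sigma K(2x^{k+1}-x^k)$. Once $h$ and $M_1$ are fixed, we choose $y^0$ so that the primal equation holds for $k=1$. Provided that $h'(x^{k+1})-h'(x^k)=m_{k+1}s^k$, it then holds for all $k$ if
\[
M_{k+1}s^{k+1}-M_ks^k+\tau m_{k+1}s^k=x^k-2x^{k+1}.
\]
By symmetry, these conditions reduce to the linear system
\begin{align*}
M_2-M_1+\tau m_2&=2,&M_3-M_2+\tau m_3&=1,\\
5M_4-M_3+\tau m_4&=0,&-M_1-5M_4+5\tau m_1&=-9.
\end{align*}
At $\tau=0$ its unique solution is $(M_1,M_2,M_3,M_4)=(3,5,6,\frac65)$. For small $\tau$ it therefore has a solution close to this one. In particular $1\le M_k\le7$ and $m_k>0$, and
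\[
v:=\tfrac12(5m_1-m_2-m_3-m_4)
\]
is positive, since it tends to $\frac75-\alpha'$ as $\tau\to0$. Choose an odd $C^\infty$ function $h'$, with derivative between two positive constants, that takes the increasing positive values
\[
v,\qquad v+m_4,\qquad v+m_4+m_3,\qquad v+m_4+m_3+m_2
\]
at $1,2,3,4$. Then $h'(x^{k+1})-h'(x^k)=m_{k+1}s^k$ for all $k$, as required.

By convexity, $B_h(x^{k+1},x^k)\le m_{k+1}(s^k)^2$. So \eqref{eq:oldtest} follows from $1+2\tau m_{k+1}\le\delta'M_k$, which holds for small $\tau$ because $\frac65\delta'>1$. The step is thus never reduced, and VarPDAL generates the prescribed sequence. The $x^k$ sum to zero over a period, so $y^k$ is periodic too. Every saddle point has $\hat x=0$, whereas $|x^k|\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:old}}\label{pf:old}

\emph{Step 1: the energy estimate.} This step is as in \cite{WFO}. In a completed iteration, the optimality condition
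\begin{equation}\label{eq:oldincl}
-M_ks^k/\tau_k-K^*\bar y^k-\nabla h(x^k)\in\partial g(x^{k+1})
\end{equation}
and the convexity of $h$ give $\tau_kR_k(x)\le\ip{M_ks^k}{x-x^{k+1}}+\tau_kB_h(x^{k+1},x^k)$. By \eqref{eq:oldtest},
\begin{equation}\label{eq:oldprimal}
2\tau_kR_k(x)+\tau_k\sigma_k\|Ks^k\|^2\le\|x^k-x\|_{M_k}^2-\|x^{k+1}-x\|_{M_k}^2-(1-\delta')\|s^k\|_{M_k}^2.
\end{equation}
All trial values of $\theta_k$ are at most $\sqrt{1+\theta_{k-1}}$. Hence they are bounded, and $\lambda_k\ge0$. Put $Z_k:=\frac1{2\beta}\|x^k-\hat x\|_{M_k}^2+Q_k$. Then \eqref{eq:dualest}, \eqref{eq:oldprimal} and \eqref{eq:summable} give
\[
\frac{Z_{k+1}}{1+\eta_k}+G_k'\le Z_k,\qquad
G_k':=G_k+\frac{1-\delta'}{2\beta}\|s^k\|_{M_k}^2+\frac12\|\bar y^k-y^k\|^2\ge0.
\]
So $Z_k/\prod_{j<k}(1+\eta_j)$ is non-increasing, and
\begin{equation}\label{eq:oldsum}
Z_{N+1}+\textstyle\sum_{k\le N}G_k'\le Z_1\prod_j(1+\eta_j)<\infty.
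\end{equation}
In particular, $x^k$, $y^k$ and all trial values of $\bar y^k$ are bounded.

\emph{Step 2: the iterates stay away from the boundary of $\Omega$.} With $x=x^k$, inequality \eqref{eq:oldprimal} gives
\[
P(x^{k+1})-P(x^k)\le-\ip{K^*(\bar y^k-\hat y)}{s^k}-\frac\alpha{2\tau_k}\|s^k\|^2\le C\sigma_k,
\]
where $C$ does not depend on $k$. Consequently,
\[
P(x^{k+1})^2-P(x^k)^2\le2P(x^{k+1})\big(P(x^{k+1})-P(x^k)\big)\le2C\sigma_kP(x^{k+1}).
\]
The right side is summable by \eqref{eq:oldsum}. So $P(x^k)$ is bounded, and the iterates lie in a compact set $\cC\subset\Omega$ of the form \eqref{eq:C}.

Let $\nabla h$ be $L$-Lipschitz on $\cC_\varrho\subset\Omega$. As in Lemma~\ref{lem:compact}, a trial point $x^k+d$ with dual step $\sigma$ satisfies $\alpha\|d\|^2\le C'\sigma(1+\|d\|)$. Hence there is $\underline\sigma>0$, independent of $k$, such that $\sigma\le\underline\sigma$ implies $\|d\|\le\varrho$ and $\beta\sigma^2\|K\|^2+\beta\sigma L\le\delta'\alpha$. Such a trial passes \eqref{eq:oldtest}. Thus every iteration is completed, and $\sigma_k\ge\min\{\sigma_0,\mu\underline\sigma\}$. The rate follows from \eqref{eq:jensen} and \eqref{eq:oldsum}.

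\emph{Step 3: convergence of the whole sequence.} By \eqref{eq:oldsum}, $s^k\to0$ and $\bar y^k-y^k\to0$. Passing to the limit in \eqref{eq:oldincl} and \eqref{eq:dualincl} shows that every cluster point is a saddle point. By Step 1, $Z_k$ converges for every saddle point. It therefore suffices to find one for which $\liminf Z_k=0$. There are two cases.

Suppose first that $\lambda_k/\sigma_k\ge c>0$ along a subsequence. Refine it so that $(x^{k+1},y^{k+1})$ converges, and take the limit as $(\hat x,\hat y)$. Since $\lambda_kD(y^k)\to0$, we have
\[
\sigma_{k+1}\theta_{k+1}D(y^k)=\theta_{k+1}^2\sigma_kD(y^k)\to0
\]
along the subsequence. So $Z_{k+1}\to0$ along it.

Otherwise $1+\theta_k-\theta_{k+1}^2\to0$. This gives first $\liminf\theta_k\ge1$ and then $\liminf\theta_k\ge\sqrt2$. So eventually $\sigma_{k+1}\ge\frac43\sigma_k$, and $y^k-y^{k-1}=(\bar y^k-y^k)/\theta_k\to0$. Take any cluster point as $(\hat x,\hat y)$. By \eqref{eq:oldtest}, $\sigma_k\|Ks^k\|\to0$. Hence $Kx^k$ converges, necessarily to $K\hat x$, and for large $k$
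\[
\sigma_k\|K(x^{k+1}-\hat x)\|\le\sum_{j>k}\big(\tfrac34\big)^{j-k}\sigma_j\|Ks^j\|\to0.
\]
Now \eqref{eq:dualopt} with $y=\hat y$ yields
\[
0\le\sigma_kD(y^{k+1})\le\ip{y^{k+1}-y^k-\sigma_kK(x^{k+1}-\hat x)}{\hat y-y^{k+1}}\to0.
\]
Since $\theta_k$ is bounded, $\sigma_k\theta_kD(y^{k-1})\to0$. Thus $Z_k\to0$ along the subsequence that converges to $(\hat x,\hat y)$. \qed

\end{document}
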